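# Subcubic Sequential Lifting of Cover Inequalities for the Robust Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider the robust 0-1 knapsack problem of Bertsimas and Sim with $n$ items and an integer budget $\Gamma$. K. Park showed that the inequality of a minimal cover $C$ can be sequentially up-lifted to a facet in polynomial time. With dynamic programming, that procedure takes cubic time in the worst case. This note gives two exact deterministic procedures that are subcubic. Let $r=|C|-1$ and $\kappa=\min\{\Gamma,\lfloor\sqrt r\rfloor\}$. The first lifts in any given order with $O(nr\sqrt{n\kappa}\log^2 n)$ arithmetic operations, which is always $O(n^{11/4}\log^2 n)$. The second chooses its own order and finds a facet with $O(nr\kappa\log^2 n)$ operations, which is always $O(n^{5/2}\log^2 n)$. For fixed $\Gamma$, the second bound is within a factor $\log^2 n$ of Zemel's bound for the ordinary knapsack problem.

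Keywords: Robust knapsack problem, Cover inequality, Sequential lifting, Dynamic programming

## 1. Introduction

In the robust knapsack problem (RKP) of Bertsimas and Sim [4], each item $j\in N=\{1,\dots,n\}$ has a nominal weight $a_j$ that may grow by $d_j$, and at most $\Gamma$ weights grow together. Write $v(K)=\sum_{j\in K}v_j$ for a vector $v$, and let $\chi(K)$ be the characteristic vector of $K\subseteq N$. The feasible set is

$$S=\{\chi(K)\mid f(K)\le b\},\qquad f(K)=a(K)+\max_{T\subseteq K,\ |T|\le\Gamma}d(T). \tag{1}$$

Throughout, $a_j$, $d_j$ and $b$ are nonnegative integers, $\Gamma\in\{1,\dots,n\}$, and $u_j:=a_j+d_j\le b$ for all $j$.

K. Park [14] wrote $S$ as a union of $n-\Gamma+1$ ordinary knapsack sets and deduced that the inequality of a minimal cover $C$ can be lifted to a facet of $conv(S)$ in polynomial time. That paper also points out the cost of solving $n-\Gamma+1$ knapsack problems for every coefficient. Let $r=|C|-1$. For an ordinary knapsack, Zemel's recursion [15] finds all coefficients in $O(nr)$ operations. Running it on every member of the union takes $O(nr(n-\Gamma+1))$ operations.

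Klopfenstein and Nace [10] also studied robust cover inequalities. Joung and S. Park [7] gave a polynomial lifting algorithm and bounds on the coefficients. Joung [6] gained speed by using upper bounds on the lifting problems in place of their optimal values. Lee and Kwon [11] roughly halved the number of ordinary subproblems in the Bertsimas–Sim decomposition. To our knowledge, no exact lifting procedure with a subcubic worst-case bound has been published, even for a freely chosen order. Recent algorithms solve an ordinary knapsack problem with polynomially bounded data and profits at most $r$ in time $\tilde O(n+r^{1.834+\epsilon})$ [16]. Applied separately to each member of the union, they give a worst-case bound of about $n^{2.834}$ for a single coefficient.

This note obtains faster procedures by sharing work among the members of the union. Put

$$\kappa=\min\{\Gamma,\lfloor\sqrt r\rfloor\}.$$

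The orders of magnitude for computing all coefficients exactly are as follows.

| Procedure | Lifting order | Operations | Worst case | Fixed $\Gamma$ |
|---|---|---|---|---|
| [14] with [15] | any given order | $nr(n-\Gamma+1)$ | $n^3$ | $n^2r$ |
| Proposition 1 | any given order | $nr\sqrt{n\kappa}\log^2n$ | $n^{11/4}\log^2n$ | $n^{3/2}r\log^2n$ |
| Proposition 2 | chosen by the procedure | $nr\kappa\log^2n$ | $n^{5/2}\log^2n$ | $nr\log^2n$ |

Whenever $n-\Gamma=\Omega(n)$, both new bounds save a polynomial factor for every cover size. The first row can still be the smallest when $\Gamma$ is very close to $n$. All lifting in this note is up-lifting, meaning that the variables outside $C$ start at zero. We count arithmetic operations and comparisons, and all numbers that occur are rationals with $O(\log(n+b))$ bits.

## 2. Cover Inequalities and Lifting Tables

**Definition 1** [14]: *A set $C\subseteq N$ is a cover if $f(C)>b$, and a minimal cover if it contains no other cover. Its cover inequality is $\sum_{j\in C}x_j\le |C|-1$.*

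Fix a minimal cover $C$. Since $u_j\le b$ for all $j$, we have $r\ge1$ and $1\le\kappa\le r$.

At any stage of sequential lifting, a set $A\supseteq C$ of items has received coefficients $\alpha_j$, with $\alpha_j=1$ on $C$, and $\alpha(K)\le r$ holds for every feasible $K\subseteq A$. For $k\notin A$, let

$$z_k(A)=\max\{\alpha(K)\mid K\subseteq A,\ f(K\cup\{k\})\le b\}. \tag{2}$$

We call $r-z_k(A)$ the current *value* of $k$. It is an integer between $0$ and $r$, and it cannot increase as $A$ grows. To *lift* $k$ is to set $\alpha_k$ equal to this value and add $k$ to $A$. When all items have been lifted, in any order, $\sum_{j\in N}\alpha_jx_j\le r$ defines a facet of $conv(S)$; see [13] and [14, Proposition 2].

We call the elements of $\Theta=\{0,d_1,\dots,d_n\}$ *thresholds*. For $\theta\ge0$, put

$$w_j(\theta)=\max\{a_j,\ u_j-\theta\},\qquad w(K,\theta)=\sum_{j\in K}w_j(\theta).$$

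Item $j$ is *above* $\theta$ if $d_j>\theta$. In that case $w_j(\theta)=u_j-\theta$, and otherwise $w_j(\theta)=a_j$. A set is *$\theta$-regular* if at most $\Gamma$ of its items are above $\theta$. Subsets of a $\theta$-regular set are $\theta$-regular.

The first lemma is the decomposition of [4] and [14, Proposition 1] in the form we need.

**Lemma 1:** *For every $K\subseteq N$ and $\theta\ge0$, we have $f(K)\le\Gamma\theta+w(K,\theta)$. Equality holds for some $\theta\in\Theta$ for which $K$ is $\theta$-regular.*

**Proof.** If $T\subseteq K$ and $|T|\le\Gamma$, then $d(T)\le\Gamma\theta+\sum_{j\in K}\max\{d_j-\theta,0\}$. This gives the inequality. For equality, take $\theta=0$ if $|K|\le\Gamma$, and otherwise take the $\Gamma$-th largest deviation in $K$. ■

We store the dynamic programming values for all thresholds in one array. In the rest of this section, $A$ is any set of items with coefficients in $\{0,\dots,r\}$.

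**Definition 2:** *A table for $A$ is an array $F(\theta,p)\in\mathbb Z\cup\{\infty\}$, indexed by $\theta\in\Theta$ and $p\in\{0,\dots,r\}$, such that*

*(a) every finite entry $F(\theta,p)$ equals $w(K,\theta)$ for some $K\subseteq A$ with $\alpha(K)=p$;*

*(b) $F(\theta,\alpha(K))\le w(K,\theta)$ for every $\theta$-regular $K\subseteq A$ with $\alpha(K)\le r$.*

Since weights are nonnegative, items with coefficient zero may be ignored when a table is built. In all recursions below, right-hand sides use the old values, entries outside the index range are $\infty$, and a minimum over the empty set is $\infty$.

For sequences $x,y$ indexed by $0,\dots,r$, let $(x*y)(p)=\min_{0\le q\le p}\{x(p-q)+y(q)\}$. For $1\le s\le r$, call $y$ *$s$-convex* if its finite entries are $y(0),y(s),\dots,y(ts)$ for some $t\ge0$, and their successive differences are nondecreasing.

**Lemma 2** [1, 2]: *If $y$ is $s$-convex and $x$ is arbitrary, then $x*y$ can be computed in $O(r)$ operations.*

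This is the matrix searching algorithm of [1], applied to each residue class modulo $s$, with infinite entries of $x$ replaced by a sufficiently large integer. Treating all items with the same coefficient in one step goes back to [9] and [2]. The next lemma does this for every threshold.

**Lemma 3:** *Let $E$ be disjoint from $A$, and let all items of $E$ have the same coefficient $s\in\{1,\dots,r\}$. From a table for $A$, a table for $A\cup E$ can be computed in $O(nr+n\log n)$ operations.*

**Proof.** For $0\le i\le\min\{|E|,r/s\}$, let $y_\theta(is)$ be the sum of the $i$ smallest numbers $w_j(\theta)$, $j\in E$. Let the other entries of $y_\theta$ be $\infty$. Then $y_\theta$ is $s$-convex. The rows $F(\theta,\cdot)*y_\theta$ satisfy (a) because $A$ and $E$ are disjoint. They satisfy (b) because $K\cap A$ is $\theta$-regular whenever $K$ is.

To find the sequences $y_\theta$, go through $\Theta$ in increasing order. Keep the items of $E$ that are above $\theta$ in a balanced search tree ordered by $u_j$, and the others in a second tree ordered by $a_j$. Each item changes trees at most once. Merging the initial segments of the two trees gives $y_\theta$ in $O(r+\log n)$ operations, and Lemma 2 then gives the new row. ■

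Taking $A=\emptyset$ and $E=C$, we obtain a table for $C$ whose rows are all $1$-convex.

Call an item *large* if $\alpha_j>\kappa$. Large items may have many different coefficients, but they have the following property:

$$\text{a $\theta$-regular set $K$ of large items with $\alpha(K)\le r$ has at most $\kappa$ items above $\theta$.} \tag{3}$$

If $\kappa=\Gamma$, this is the definition of regularity. Otherwise $\kappa=\lfloor\sqrt r\rfloor$, and $|K|\le r/(\kappa+1)<\kappa+1$.

We can therefore handle large items by a recursion that counts deviating items, as in [12]. The thresholds share this recursion through a standard divide-and-conquer scheme. Fix a balanced binary tree whose leaves are the thresholds in increasing order, and identify each node with the set $I$ of its leaves.

**Lemma 4:** *A table for $A$ can be computed in $O(nr\kappa\log n)$ operations.*

**Proof.** We first treat the large items of $A$. At a node $I$, call such an item *high* if $d_j>\max I$ and *low* if $d_j<\min I$. Every large item with $d_j\notin I$ is high or low. For $0\le c\le\kappa$ and $0\le p\le r$, let $H_I(c,p)$ be the minimum of $u(K')+a(K'')$, where $K'$ is a set of $c$ high items, $K''$ is a set of low items, and $\alpha(K'\cup K'')=p$.

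At the root, the only finite entry is $H(0,0)=0$. To obtain the array of any other node, copy the array of its parent and insert each large item whose deviation lies in its sibling. A high item is inserted by

$$H(c,p)\leftarrow\min\{H(c,p),\ H(c-1,p-\alpha_j)+u_j\}, \tag{4}$$

and a low item by

$$H(c,p)\leftarrow\min\{H(c,p),\ H(c,p-\alpha_j)+a_j\}. \tag{5}$$

At a leaf $\{\theta\}$, also insert the large items with $d_j=\theta$ by (5), and then set

$$F(\theta,p)=\min_{0\le c\le\kappa}\{H(c,p)-c\theta\}.$$

This is the minimum of $w(K,\theta)$ over the sets $K$ of large items that have $\alpha(K)=p$ and at most $\kappa$ items above $\theta$. By (3), $F$ is a table for the large items.

There are $O(n)$ copies. Each item is inserted at most once per level and once more at its own leaf. Each copy or insertion costs $O(r\kappa)$, so the total is $O(nr\kappa\log n)$. Finally, add the items with coefficients $1,\dots,\kappa$ by $\kappa$ applications of Lemma 3. ■

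Given a table $F$ and an integer $p\le r$, let

$$\bar F(\theta,p)=\min\{F(\theta,p')\mid \max\{p,0\}\le p'\le r\}.$$

This quantity is nondecreasing in $p$. When finite, it equals $w(K,\theta)$ for some $K\subseteq A$ with $\alpha(K)\ge p$. For an interval $J$ and a number $\sigma$, define

$$Q(J,\sigma,p)=\min_{\theta\in\Theta\cap J}\{\sigma\theta+\bar F(\theta,p)\}. \tag{6}$$

A standard range searching structure evaluates (6) without visiting every threshold.

**Lemma 5:** *After $O(nr\log n)$ operations of preprocessing on $F$, any value $Q(J,\sigma,p)$ can be found in $O(\log^2n)$ operations.*

**Proof.** For each $p\in\{0,\dots,r\}$ and each node $I$, store the lower convex hull of the finite points $(\theta,\bar F(\theta,p))$, $\theta\in I$. The points are already sorted, so one hull costs $O(|I|)$. The set $\Theta\cap J$ is a union of $O(\log n)$ nodes, and a linear function is minimized over each of their hulls by binary search. A query with $p<0$ is answered with $p=0$. ■

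Both procedures will express (2) as the largest $z\in\{0,\dots,r\}$ that passes at least one of $t$ tests. Each test is monotone: if $z$ passes, so does every smaller number. We use the following *scan*. Start with $z=0$, take the tests in turn, and increase $z$ as long as $z<r$ and $z+1$ passes the current test. There are at most $r$ successes in all and at most one failure per test. Hence the scan makes at most $r+t$ evaluations.

## 3. Sequential Lifting Procedure for a Given Order

A table can have $n+1$ rows of length $r+1$, so updating it after each item would again take cubic time. We rebuild it only occasionally and keep the recently lifted items in a buffer, a familiar device for dynamic data structures (compare [3]). The next lemma shows that the buffer has a short description that serves all thresholds at once. Its proof counts breakpoints by integer slopes, as in parametric shortest paths [8], although the function here need not be concave.

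**Lemma 6:** *Let $\mathcal K$ be a nonempty family of subsets of $B\subseteq N$. Then $g(\theta)=\min_{K\in\mathcal K}w(K,\theta)$ is piecewise linear on $[0,\infty)$ with at most $2|B|+1$ pieces.*

**Proof.** The function $g$ is continuous and piecewise linear. Its slopes are nonpositive integers, and its last slope is zero. For $\theta>0$, call the right slope minus the left slope the *jump* at $\theta$.

Choose $K\in\mathcal K$ that attains the minimum throughout $[\theta-\varepsilon,\theta]$ for some $\varepsilon>0$. Then $g$ and $w(K,\cdot)$ have the same value and the same left slope at $\theta$, and $g\le w(K,\cdot)$ to the right of $\theta$. So the jump of $g$ is at most the jump of $w(K,\cdot)$, which is at most $|\{j\in B\mid d_j=\theta\}|$. Hence the positive jumps of $g$ add up to at most $|B|$.

The sum of all jumps is the last slope minus the first, which is nonnegative. Thus the absolute values of the negative jumps also add up to at most $|B|$. Since jumps are integers, at most $2|B|$ of them are nonzero. ■

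For a buffer $B$ and $0\le q\le r$, let

$$g_q(\theta)=\min\{w(K,\theta)\mid K\subseteq B,\ \alpha(K)=q\}. \tag{7}$$

Each $g_q$ is either identically $\infty$ or is stored as the ordered list of its maximal linear pieces.

**Procedure 1 (Given Order)**

Let $m=\lceil\sqrt{n\kappa}\rceil$. Cut the given order of $N\setminus C$ into consecutive batches of $m$ items, the last possibly shorter. Process each batch as follows.

*Step 1.* Let $A$ consist of $C$ and all earlier batches. Compute a table $F$ for $A$ by Lemma 4, and preprocess it by Lemma 5. Set $B=\emptyset$, $g_0=0$, and $g_q=\infty$ for $q\ge1$.

*Step 2.* For each item $k$ of the batch in turn, find the largest $z\in\{0,\dots,r\}$ such that

$$\min_{\theta\in\Theta}\{\Gamma\theta+w_k(\theta)+g_q(\theta)+\bar F(\theta,z-q)\}\le b \tag{8}$$

holds for some $q\in\{0,\dots,r\}$. Set $\alpha_k=r-z$, add $k$ to $B$, and update

$$g_q\leftarrow\min\{g_q,\ g_{q-\alpha_k}+w_k\},\qquad 0\le q\le r. \tag{9}$$

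**Proposition 1:** *Let $C$ be a minimal cover, and let any order of $N\setminus C$ be given. Procedure 1 computes the sequentially lifted cover inequality for this order, which defines a facet of $conv(S)$, in $O(nr\sqrt{n\kappa}\log^2n)$ operations. This is $O(n^{11/4}\log^2n)$ for all $C$ and $\Gamma$.*

**Proof.** The update (9) maintains (7). We show that Step 2 finds $z=z_k(A\cup B)$.

Suppose that (8) holds for $z$ and $q$, with the minimum attained at $\theta$. Then there are $K_1\subseteq A$ and $K_2\subseteq B$ with $\alpha(K_1)\ge z-q$, $\alpha(K_2)=q$ and

$$\Gamma\theta+w(K_1\cup K_2\cup\{k\},\theta)\le b.$$

By Lemma 1, the set $K_1\cup K_2\cup\{k\}$ is feasible, so $z\le z_k(A\cup B)$.

Conversely, let $K$ attain $z_k(A\cup B)$, and let $\theta$ be the threshold that Lemma 1 provides for $K\cup\{k\}$. The set $K\cap A$ is $\theta$-regular, and $\alpha(K)\le r$. By Definition 2(b) and (7), inequality (8) holds with $z=\alpha(K)$ and $q=\alpha(K\cap B)$. Thus every coefficient is exact, and the final inequality defines a facet.

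Now we count operations. Since $m\le n$, there are at most $2n/m$ batches. Step 1 therefore costs $O(n^2r\kappa\log n/m)$ in total.

In Step 2, inequality (8) fails if $g_q=\infty$. Otherwise, by Lemma 6, the function $\Gamma\theta+w_k(\theta)+g_q(\theta)$ has at most $2m+2$ pieces. On a piece $J$ where it equals $\sigma\theta+\beta$, the minimum in (8) over $\Theta\cap J$ is $\beta+Q(J,\sigma,z-q)$. One evaluation of (8) thus costs $O(m\log^2n)$. There is one monotone test for each $q$, so the scan makes at most $2r+1$ evaluations.

For each $q$, the update (9) takes the minimum of two functions with $O(m)$ pieces. We merge their lists, add at most one crossing point in each common interval, and join adjacent collinear pieces. This costs $O(m)$.

The total is $O(n^2r\kappa\log n/m+nrm\log^2n)=O(nr\sqrt{n\kappa}\log^2n)$. The last claim follows from $r<n$ and $\kappa\le\sqrt n$. ■

## 4. Sequential Lifting Procedure for a Chosen Order

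When any facet lifted from $C$ will do, we can choose an order in which the thresholds are easier to handle.

A *sweep* starts from the current set $A$ and a table $F$ for it, and visits the items of $N\setminus A$ in nonincreasing order of $d_k$. Let $B$ be the set of items lifted so far in the sweep. At item $k$, the sweep computes the current value $r-z_k(A\cup B)$ and then either lifts $k$ or leaves it for later. We use two kinds of sweep.

- The *first sweep* starts from $A=C$ and the table with $1$-convex rows. It lifts an item exactly when its value exceeds $\kappa$.
- An *$s$-sweep*, for $1\le s\le\kappa$, lifts an item exactly when its value equals $s$.

**Lemma 7:** *The first sweep can be carried out in $O(nr\kappa\log^2n)$ operations, and an $s$-sweep in $O(nr\log^2n)$ operations.*

**Proof.** Preprocess $F$ by Lemma 5. At the start, every threshold is *open*. On arriving at item $k$, and before computing its value, we *close* all open thresholds $\theta\ge d_k$. The visiting order gives two facts.

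(i) At all times, every item of $B$ is above every open threshold.

(ii) When the value of $k$ is computed, the open thresholds are exactly those in $[0,d_k)$. Hence $w_k(\theta)=u_k-\theta$ for open $\theta$, and $w_k(\theta)=a_k$ for closed $\theta$.

*Open thresholds.* Let $D=\{0,\dots,\kappa\}\times\{0,\dots,r\}$ in the first sweep, and let $D=\{(c,cs)\mid c=0,\dots,\lfloor r/s\rfloor\}$ in an $s$-sweep. We maintain

$$U(c,q)=\min\{u(K)\mid K\subseteq B,\ |K|=c,\ \alpha(K)=q\},\qquad (c,q)\in D.$$

When an item is lifted, recursion (4) updates $U$ in $O(|D|)$ operations.

Let $\theta$ be open. By (i), every finite number $U(c,q)-c\theta$ equals $w(K,\theta)$ for some $K\subseteq B$ with $\alpha(K)=q$. Conversely, if $K\subseteq B$ is $\theta$-regular and $\alpha(K)\le r$, then

$$(|K|,\alpha(K))\in D\quad\text{and}\quad U(|K|,\alpha(K))-|K|\theta\le w(K,\theta). \tag{10}$$

In the first sweep, membership in $D$ follows from (i) and (3). In an $s$-sweep, it follows from $\alpha(K)=s|K|$.

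*Closed thresholds.* All closed thresholds are represented by a single sequence $V(0),\dots,V(r)$, initially infinite, with two properties.

(a′) Every finite $V(p)$ equals $\Gamma\theta+w(K,\theta)$ for some closed $\theta$ and some $K\subseteq A\cup B$ with $\alpha(K)=p$.

(b′) $V(\alpha(K))\le\Gamma\theta+w(K,\theta)$ for every closed $\theta$ and every $\theta$-regular $K\subseteq A\cup B$ with $\alpha(K)\le r$.

To close $\theta$, compute $y(q)=\min\{U(c,q)-c\theta\mid (c,q)\in D\}$ for each $q$, and set

$$V\leftarrow\min\{V,\ \Gamma\theta+F(\theta,\cdot)*y\}. \tag{11}$$

Property (a′) is preserved because each finite term of the convolution is the weight of a subset of $A$ plus the weight of a subset of $B$. Property (b′) for $\theta$ follows by applying Definition 2(b) to $K\cap A$ and (10) to $K\cap B$.

In the first sweep, $F(\theta,\cdot)$ is $1$-convex. In an $s$-sweep, $U(c,cs)$ is the sum of the $c$ smallest $u_j$ in $B$ when $c\le|B|$, and is infinite otherwise, so $y$ is $s$-convex. Lemma 2 applies in both cases, and closing a threshold costs $O(|D|+r)$.

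When item $k$ is lifted, set $V(p)\leftarrow\min\{V(p),\ V(p-\alpha_k)+a_k\}$ for all $p$. By (ii), this preserves (a′) and (b′). It costs $O(r)$.

*The value of $k$.* We claim that $z_k(A\cup B)$ is the largest $z\in\{0,\dots,r\}$ that passes one of the tests

$$a_k+\min_{z\le p\le r}V(p)\le b, \tag{12}$$

$$u_k+U(c,q)+Q([0,d_k),\ \Gamma-c-1,\ z-q)\le b,\qquad (c,q)\in D. \tag{13}$$

By (ii), the left side of (13) is the minimum over open $\theta$ of

$$\Gamma\theta+w_k(\theta)+(U(c,q)-c\theta)+\bar F(\theta,z-q).$$

Together with (a′), this shows that any finite left side in (12) or (13) equals $\Gamma\theta+w(K\cup\{k\},\theta)$ for some $\theta$ and some $K\subseteq A\cup B$ with $\alpha(K)\ge z$. By Lemma 1, a number $z$ that passes a test is at most $z_k(A\cup B)$.

Conversely, let $K$ attain $z_k(A\cup B)$, and let $\theta$ be the threshold that Lemma 1 provides for $K\cup\{k\}$. If $\theta$ is closed, then $z=\alpha(K)$ passes (12) by (b′) and (ii). If $\theta$ is open, then $z=\alpha(K)$ passes (13) with $(c,q)=(|K\cap B|,\alpha(K\cap B))$, by (10) and Definition 2(b). This proves the claim.

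One pass through $V$ settles (12) for all $z$. The tests (13) are monotone, so the scan uses at most $|D|+r$ queries. There are at most $n$ items and $n+1$ thresholds. The whole sweep therefore costs $O(n(|D|+r)\log^2n)$. Finally, $|D|=O(r\kappa)$ in the first sweep and $|D|\le r+1$ in an $s$-sweep. ■

**Procedure 2 (Chosen Order)**

*Step 1.* Compute the table for $C$ by Lemma 3, and carry out the first sweep.

*Step 2.* Compute a table for $C$ together with the items just lifted, by Lemma 4.

*Step 3.* For $s=\kappa,\kappa-1,\dots,1$, carry out an $s$-sweep, and then add the items it lifted to the table by Lemma 3.

*Step 4.* Give every remaining item the coefficient zero.

**Proposition 2:** *Let $C$ be a minimal cover. Procedure 2 computes an order of $N\setminus C$ and the sequentially lifted cover inequality for that order, which defines a facet of $conv(S)$, in $O(nr\kappa\log^2n)$ operations. This is $O(n^{5/2}\log^2n)$ for all $C$ and $\Gamma$, and $O(nr\log^2n)$ for fixed $\Gamma$.*

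**Proof.** Order the items by the time at which they receive their coefficients. Every item lifted in a sweep receives its exact current value, so only Step 4 needs to be checked.

Values never increase. Hence every item left after the first sweep has value at most $\kappa$. Suppose that all remaining items have value at most $s$ before the $s$-sweep. An item that this sweep leaves has value at most $s-1$ when it is visited, and therefore also afterwards. By induction, every item that reaches Step 4 has value zero, and this stays true while those items are lifted. So all coefficients are exact for the order, and the inequality defines a facet.

Steps 1 and 2 cost $O(nr\kappa\log^2n)$ by Lemmas 3, 4 and 7. Each of the $\kappa$ rounds of Step 3 costs $O(nr\log^2n)$ by Lemmas 3 and 7. The two special bounds follow from $\kappa\le\sqrt n$ and $\kappa\le\Gamma$. ■

## 5. Concluding Remarks

Relative to the $O(nr)$ bound for an ordinary knapsack, treating the members of the disjunction separately costs a factor $n-\Gamma+1$. Up to logarithms, the procedures above replace this factor by $\sqrt{n\kappa}$ for a given order and by $\kappa$ for a chosen order. We do not claim that these factors are optimal, and the procedures have not been tested computationally.

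The exactness and operation count of Procedure 1 do not depend on the starting inequality being a cover inequality. The procedure up-lifts any inequality that is valid on a subset of the items and has nonnegative integer coefficients and an integer right-hand side $r\ge1$, in $O(nr\sqrt{n\kappa}\log^2n)$ operations. The restriction to up-lifting matters, since lifting a cover in an arbitrary order that includes down-lifting is NP-hard already for the ordinary knapsack problem [5].

It remains open whether $O(nr)$ operations, up to logarithmic factors, suffice for every budget and every given order.
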